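# SPARSE RECOVERY UNDER THE $\ell_p$ ISOMETRY CONDITION IS HARD FOR EVERY $p<1$ UNLESS NP = RP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saab, Chartrand and Yılmaz [1] proved that $\ell_p$ minimization stably recovers $S$-sparse signals if $\delta_{kS}+k^{2/p-1}\delta_{(k+1)S}<k^{2/p-1}-1$ for some $k>1$. We show that for every fixed $p<1$, no polynomial-time decoder works under this condition unless NP = RP, even for noise-free measurements. The result is worst-case: $k$ is part of the input and grows with the dimension. More precisely, $\ell_1$ minimization succeeds when $1-\delta_{kS}\ge 1/k$, and we prove that recovery under $1-\delta_{kS}\ge k^{-1-\gamma}$ is NP-hard under randomized reductions for every $\gamma>0$. If 3SAT requires randomized time $2^{n^{\Omega(1)}}$, the factor $k^\gamma$ can be replaced by a power of $\log k$.

***Index Terms*—** Compressed sensing, $\ell_p$ minimization, restricted isometry, NP-hardness, multiplicity codes

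## 1. INTRODUCTION

A signal $\mathbf x\in\mathbb R^N$ is $S$-sparse if its number of nonzero entries, $\|\mathbf x\|_0$, is at most $S$. In compressed sensing one tries to reconstruct such a signal from

$$\mathbf b=\mathbf A\mathbf x+\mathbf e,\qquad \|\mathbf e\|_2\le\epsilon, \tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ and $M<N$. A standard approach is to choose $0<p\le1$ and solve

$$P_p^\epsilon:\quad \min_{\mathbf z}\|\mathbf z\|_p^p\ \text{ subject to }\ \|\mathbf b-\mathbf A\mathbf z\|_2\le\epsilon. \tag{2}$$

Guarantees are expressed through the restricted isometry constant $\delta_t$, the least number such that

$$(1-\delta_t)\|\mathbf z\|_2^2\le\|\mathbf A\mathbf z\|_2^2\le(1+\delta_t)\|\mathbf z\|_2^2 \tag{3}$$

for all $t$-sparse $\mathbf z$. For $p=1$, an early guarantee is due to Candès, Romberg and Tao [2]. Cai and Zhang found the sharp condition.

**Theorem 1** [3] *Let $\mathbf x$ be $S$-sparse and $\mathbf b=\mathbf A\mathbf x$. If $\delta_{kS}<\sqrt{1-1/k}$ for some $k\ge4/3$, then $\mathbf x$ is the minimizer of $P_1^0$.*

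In particular, linear programming suffices when $1-\delta_{kS}\ge1/k$. Extending a noise-free result of Chartrand [4], Saab, Chartrand and Yılmaz treated smaller exponents.

**Theorem 2** [1] *Let $0<p\le1$, let $\mathbf x$ be $S$-sparse, and let $\mathbf b$ be given by (1). If some $k>1$ with $kS\in\mathbb Z$ satisfies*

$$\delta_{kS}+k^{2/p-1}\delta_{(k+1)S}<k^{2/p-1}-1, \tag{4}$$

*then a minimizer $\mathbf x^*$ of $P_p^\epsilon$ has $\|\mathbf x^*-\mathbf x\|_2\le C\epsilon$, where $C$ depends only on $p$, $k$ and the two isometry constants.*

Condition (4) can be rewritten as

$$1-\delta_{(k+1)S}>(1+\delta_{kS})\,k^{1-2/p}. \tag{5}$$

Thus Theorem 1 needs the lower isometry bound to be at least of order $1/k$, while Theorem 2 lets it decay like $k^{1-2/p}$. Later papers refined such conditions [5, 6] and constructed matrices on which $\ell_p$ minimization fails [7]. All of these results concern global minimizers. The experiments in [1] use a local method, and its authors suggest that local methods may reach the global minimum. This raises the question of whether any efficient algorithm can deliver the conclusion of Theorem 2.

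Finding the sparsest solution of a linear system is NP-hard [8], as is $\ell_p$ minimization [9], and sparse regression is hard to approximate [10]. These results do not impose (4). Lower bounds for prediction error in noisy regression are known under NP $\not\subseteq$ P/poly [11] and under average-case conjectures [12]. For unique shortest vectors and bounded distance decoding, see [13].

The closest quantitative result we know is that of Lin, Mirrokni and Woodruff [14]. Under a randomized form of the Small-Set Expansion Hypothesis, they show that no efficient algorithm can match the best $S$-sparse least-squares fit with $O(S\kappa^{1-\gamma})$ nonzeros, where $\kappa$ is the restricted condition number. Their matrices have full column rank, so recovery from exact measurements is easy on their instances.

We answer the question negatively for every $p<1$, assuming only NP $\ne$ RP. We also show that the exponent of $k$ achieved by $\ell_1$ minimization is the best possible for polynomial-time decoders.

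## 2. HARDNESS OF RECOVERY BEYOND THE RANGE OF $\ell_1$ MINIMIZATION

Fix a condition on the isometry constants, such as (4). A *decoder* for this condition is a randomized algorithm whose input consists of rational $\mathbf A$ and $\mathbf b$ with $M<N$, and integers $S\ge1$ and $k\ge2$. Whenever the condition holds and $\mathbf b=\mathbf A\mathbf x$ for an $S$-sparse $\mathbf x\in\{0,\pm1\}^N$, it must return $\mathbf x^*$ with $\|\mathbf x^*-\mathbf x\|_2<1/2$, with probability at least $2/3$. Nothing is required on other inputs. Any algorithm that achieves the error bound of Theorem 2, with any finite constant, is a decoder for (4).

**Theorem 3 (Fixed Exponent)** *Let $0<p<1$ and assume NP $\ne$ RP.*

*(a) There is no polynomial-time decoder for (4).*

*(b) Let $0\le\theta<1/p-1$. No randomized polynomial-time algorithm can, on all the same inputs and with probability $2/3$, find $\mathbf z$ with $\mathbf A\mathbf z=\mathbf b$ and $\|\mathbf z\|_p\le k^\theta\|\mathbf x\|_p$.*

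So $p=1$ is the only exponent for which Theorem 2 can be realized in polynomial time. Part (b) shows that even a crude approximate minimizer is out of reach. Both parts follow from the construction behind the next result.

**Theorem 4 (General Trade-off)**

*(a) Let $\gamma>0$. Unless NP = RP, there is no polynomial-time decoder for the condition*

$$1-\delta_{kS}\ge k^{-1-\gamma}. \tag{6}$$

*(b) Assume that for some $\gamma_0>0$, no bounded-error randomized algorithm decides 3SAT on inputs of length $n$ in time $O(2^{n^{\gamma_0}})$. Then there is a constant $C$ such that no polynomial-time decoder exists for the condition*

$$1-\delta_{kS}\ge \frac1{k(\log_2 k)^C}. \tag{7}$$

*Both parts remain true for inputs with $\|\mathbf A\|_{2\to2}\le1$ and with $k$ larger than any prescribed constant.*

### Remarks

By Theorem 1, the exponent $-1$ in (6) is exactly the boundary of tractability. Under the assumption of part (b), the order of magnitude required by $\ell_1$ minimization is optimal up to a polylogarithmic factor.

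In our instances $k\to\infty$ and $\delta_{kS}\to1$, as Theorem 2 permits. We make no claim for a fixed $k$, or for the Gaussian matrices used in the experiments of [1]. The reduction has a very large polynomial running time, whose degree depends on $p$ or $\gamma$, so we report no numerical experiments.

## 3. PROOFS

We express a formula with one satisfying assignment as a labeling problem, and repeatedly shorten the labels until there are only polynomially many. The signal consists of the indicator vector of the solution and some of its partial sums.

Several ingredients are borrowed. Signed combinations of labels, tested recursively on planes, appear as the super-assignments of Dinur, Kindler, Raz and Safra [15]. The polynomial encoding follows [16, 17]. Lemma 6 is a form of the expansion theorem of Kalev and Ta-Shma for multiplicity codes [18], and we adapt their proof. The passage from expansion to $\ell_1$ estimates is as in [19], and the transport of labels is related to the near coverings of [20]. The main new step is Lemma 8. It controls signed combinations whose supports are far larger than the number of local tests.

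### 3.1. Label systems

If $\pi:X\to Y$ is a map of finite sets and $z\in\mathbb R^X$, let $\pi z\in\mathbb R^Y$ be obtained by summing $z$ over the fibers of $\pi$. This preserves the sum of the entries and increases neither $\|z\|_0$ nor $\|z\|_1$.

Let $\mathbb F$ be a finite field of prime order. A *system of width $r$* is a finite directed multigraph, with loops allowed and no isolated vertices, carrying the following data.

- Each vertex $v$ has a label space $\mathbb F^{r_v}$, where $r_v\le r$.
- Each arc $e$ from $v$ to $v'$ has a linear map $\pi_e:\mathbb F^{r_v}\to\mathbb F^{r_{v'}}$ and a set $\Sigma_e\subseteq\mathbb F^{r_v}$, given by equations of degree at most two.

A *solution* assigns labels $\sigma_v$ so that $\sigma_v\in\Sigma_e$ and $\pi_e\sigma_v=\sigma_{v'}$ on every arc.

Consider a family $z=(z_v)$, where $z_v$ is a real vector indexed by the labels of $v$. Let $\operatorname{res}(z)$ be the largest of the numbers

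$$\|\pi_ez_v-z_{v'}\|_1,\qquad \sum_{\sigma\notin\Sigma_e}|z_v(\sigma)|,\qquad \Big|\sum_\sigma z_v(\sigma)\Big|,$$

the first two taken over all arcs and the third over all vertices. The system is *$(T,K)$-rigid* if

$$\max_v\|z_v\|_1\le K\operatorname{res}(z)$$

whenever every $z_v$ is $T$-sparse.

**Proposition 5 (Width Reduction)** *There is an absolute constant $r_0$ with the following property. Let $r\ge r_0$, and let $s,T,q$ be positive integers with*

$$2\le s\le r^{1/1000},\qquad r^{31}s\,(6T)^{2/s}\le q\le\#\mathbb F. \tag{8}$$

*From a system $\mathcal G$ of width $r$ one can construct a system $\mathcal G'$ of width $\sqrt r$ with at most $q^{121}$ times as many arcs, in time polynomial in $q$ and the description length of $\mathcal G$, such that:*

*(i) Every solution of $\mathcal G$ yields a solution of $\mathcal G'$, from which it can be recovered in polynomial time.*

*(ii) If $\mathcal G$ is $(3T,K)$-rigid with $K\ge1$, then $\mathcal G'$ is $(T,q^{122}K)$-rigid.*

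We prove this in Sections 3.2–3.5. There we fix a set $E\subseteq\mathbb F$ of size $q$ and put

$$m=120,\qquad h=\lceil r^{1/8}\rceil,\qquad J=9+55(3^m-1),$$

$$W=(8h)^{2m},\qquad \eta=4sh^2(6T)^{2/s}/q.$$

Since $h^2W=O(r^{30.25})$, a large enough $r_0$ ensures that

$$h\ge m,\qquad \eta\le\frac1{40W},\qquad m\eta<\frac16,\qquad 40W\le q. \tag{9}$$

### 3.2. Derivatives separate polynomials

For a univariate polynomial $f$, write $j_af=(f(a),f'(a),\dots,f^{(s-1)}(a))$.

**Lemma 6** *Let $V$ be a nonzero finite-dimensional $\mathbb F$-vector space. Let $\mathcal X$ be a set of at most $6T$ univariate polynomials of degree less than $h$ with coefficients in $V$. Then, for uniformly random $a\in E$,*

$$\mathbb E_a\,\#(j_a\mathcal X)\ge(1-\eta)\,\#\mathcal X.$$

**Proof.** We may assume that $\mathcal X$ is nonempty. Identify $V$ with an extension field of $\mathbb F$, and put $g=\lceil3h(6T)^{2/s}\rceil$. Then

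$$sgh\le\eta q<\#\mathbb F,\qquad g^{s-1}\ge3^{s-1}h\cdot6T>6Tsh.$$

Consider polynomials $\Phi\in V[Y_0,\dots,Y_{s-1}]$ of degree less than $g$ in each variable. The polynomial $\Phi[f]=\Phi(f,f',\dots,f^{(s-1)})$ has degree less than $sgh$. Requiring $\Phi[f]=0$ for all $f\in\mathcal X$ therefore imposes at most $6Tsgh<g^s$ linear conditions on $g^s$ coefficients. Choose a nonzero solution $\Phi$ of least total degree.

This $\Phi$ is not constant. Let $Y_i$ be the variable of highest index occurring in it, and let $\Phi_i=\partial\Phi/\partial Y_i$. Since $g<\#\mathbb F$, we have $\Phi_i\ne0$. By minimality, $\Phi_i[f]\ne0$ for some $f\in\mathcal X$. Hence $\Phi_i[f](a)\ne0$ for all but at most $\eta q$ points $a$.

Fix such a point, and suppose that $j_a\tilde f=j_af$ for some $\tilde f\in\mathcal X\setminus\{f\}$. Then $\tilde f-f$ vanishes at $a$ to some exact order $\rho$, where $s\le\rho<h$. For $i'<i$, the difference $(\tilde f-f)^{(i')}$ vanishes to order at least $\rho-i+1$. So does the square of $(\tilde f-f)^{(i)}$. Expanding $\Phi$ gives

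$$0=\Phi[\tilde f]-\Phi[f]\equiv\Phi_i[f]\,(\tilde f-f)^{(i)}\pmod{(X-a)^{\rho-i+1}}.$$

The right side vanishes to order exactly $\rho-i$, because $\rho<\#\mathbb F$. This is a contradiction.

Thus removing $f$ lowers $\#(j_a\mathcal X)$ by one for at least $(1-\eta)q$ points of $E$. Induction on $\#\mathcal X$ completes the proof. ∎

Let $\mathcal P$ be the space of polynomials over $\mathbb F$ in $X_1,\dots,X_m$ of degree less than $h$ in each variable. A *flat* of $E^m$ is obtained by leaving a set $I$ of coordinates free and fixing the others. Its dimension is $\#I$.

A *label* of such a flat is an array indexed by $\alpha\in\{0,\dots,s-1\}^{I^c}$. Each entry is a $J$-tuple of polynomials in the free variables, of degree less than $h$ in each. The labels of $E^m$ itself are the elements of $\mathcal P^J$.

When a free coordinate $X_i$ is fixed at $a$, we restrict a label by applying $j_a$ in that variable. These operations commute. We write $R_\lambda$ for restriction to a subflat $\lambda$. For example, if $F\in\mathcal P^J$ and $u$ is a point, then $R_uF=(\partial^\alpha F(u))_\alpha$.

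For a map $\pi$ and a real vector $z$, put $\mathcal X_\theta=\{\sigma:|z(\sigma)|>\theta\}$ and define

$$\operatorname{loss}_\pi(z)=\|z\|_1-\sum_{\tau}\max_{\pi\sigma=\tau}|z(\sigma)|=\int_0^\infty\big(\#\mathcal X_\theta-\#(\pi\mathcal X_\theta)\big)\,d\theta.$$

A maximum over an empty fiber is zero. The triangle inequality in each fiber gives

$$\|\pi z\|_1\ge\|z\|_1-2\operatorname{loss}_\pi(z). \tag{10}$$

By Lemma 6, if $z$ is a $6T$-sparse vector on the labels of a flat, then fixing a given free coordinate at random has expected loss at most $\eta\|z\|_1$. Applying the lemma $m$ times, and then (10), we get for uniformly random $u\in E^m$

$$\mathbb E_u\,\#(R_u\mathcal X)\ge(1-m\eta)\,\#\mathcal X,\qquad \mathbb E_u\|R_u\nu\|_1\ge\tfrac12\|\nu\|_1. \tag{11}$$

Here $\mathcal X\subseteq\mathcal P^J$ has at most $6T$ elements, and $\nu$ is a $6T$-sparse real vector on $\mathcal P^J$. The same holds with $\mathcal P$ in place of $\mathcal P^J$.

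### 3.3. Encoding an arc

Fix $H\subseteq\mathbb F$ of size $h$ and an ordering of $H^{40}$, which has at least $r^5$ elements. Pad each label $\sigma$ of $\mathcal G$ with zeros to obtain a table on $H^{40}$. Let $\hat\sigma\in\mathcal P$ be the polynomial in $X_1,\dots,X_{40}$ that interpolates this table.

**Lemma 7** *For each arc $e$ there are tuples $F_\sigma\in\mathcal P^J$, $\sigma\in\Sigma_e$, called codewords, whose first two components are $\hat\sigma$ and $\widehat{\pi_e\sigma}$. At each $u\in E^m$ there is also a set of admissible labels, given by efficiently computable equations of degree at most two, such that:*

*(a) $R_uF_\sigma$ is admissible for all $u$ and all $\sigma\in\Sigma_e$.*

*(b) If $F\in\mathcal P^J$ and $R_uF$ is admissible throughout a product of $m$ subsets of $E$ of size $3h$, then $F$ is a codeword.*

**Proof.** After discarding linearly dependent equations, the relations $\sigma\in\Sigma_e$ and $\sigma'=\pi_e\sigma$ amount to $O(r^2)$ equations of degree at most two. An arithmetic circuit with $O(r^4)$ gates evaluates them.

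Store $\sigma$, $\sigma'$ and the gate values in three zero-padded tables $y_1,y_2,y_3$ on $H^{40}$. The gate relations, the vanishing of the outputs and the padding are equations of degree at most two, each involving at most three table entries. Their solutions correspond bijectively to $\Sigma_e$.

Split the $m$ variables into three blocks of $40$. For $a,b\in\{1,2,3\}$, introduce $f_{ab}\in\mathcal P$, intended to interpolate $y_a$ in the variables of block $b$. We impose the following equations on the nine values $f(\xi)$ at points $\xi\in H^m$.

- At each diagonal point $(\xi_1,\xi_1,\xi_1)$, require $f_{a1}=f_{a2}=f_{a3}$ for every $a$.
- Impose each equation in $y_a(\xi_1),y_{a'}(\xi_2),y_{a''}(\xi_3)$ at the point $(\xi_1,\xi_2,\xi_3)$, on $f_{a1},f_{a'2},f_{a''3}$.

The polynomials of degree at most two in nine unknowns form a space of dimension $55$. So we may take exactly $55$ equations at each $\xi$, some possibly trivial. Interpolating their coefficients gives $\Psi_1(X,Y),\dots,\Psi_{55}(X,Y)$, of degree less than $h$ in each $X_i$ and total degree at most two in $Y$.

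Let $Z(X)=\prod_{a\in H}(X-a)$. A polynomial of degree less than $3h$ in each variable has a unique expansion

$$\sum_{\beta\in\{0,1,2\}^m}g_\beta\prod_iZ(X_i)^{\beta_i},\qquad g_\beta\in\mathcal P.$$

It vanishes on $H^m$ exactly when $g_0=0$. Now consider tuples $F=(f_{ab},g_{c,\beta})\in\mathcal P^J$ satisfying the identities

$$\begin{aligned}
\partial f_{ab}/\partial X_i&=0 &&(X_i\text{ outside block }b),\\
\Psi_c(X,f(X))&=\sum_{\beta\ne0}g_{c,\beta}\prod_iZ(X_i)^{\beta_i}&&(1\le c\le55).
\end{aligned} \tag{12}$$

Since $h<\#\mathbb F$, the first line says that $f_{ab}$ depends only on block $b$. The second says that the table equations hold, and it determines the $g_{c,\beta}$. Hence the solutions of (12) correspond bijectively to $\Sigma_e$. These are the codewords, with $f_{11}$ and $f_{21}$ listed first.

Since $s\ge2$, a label at $u$ specifies all values and first derivatives. Call it admissible if it satisfies (12) evaluated at $u$. Part (a) is immediate. Part (b) holds because, for every $F\in\mathcal P^J$, both sides of (12) have degree less than $3h$ in each variable. ∎

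### 3.4. From local vectors to codewords

Fix an arc $e$. A *cell* is a flat of dimension at most two. Two cells are *incident* if one contains the other and their dimensions differ by one.

**Lemma 8** *For each cell $\lambda$, let $z_\lambda$ be a $T$-sparse real vector on its labels. Suppose that $\|R_{\lambda'}z_\lambda-z_{\lambda'}\|_1\le\varepsilon$ for all incident $\lambda'\subset\lambda$. Suppose also that at each point $u$, the entries of $z_u$ at inadmissible labels have $\ell_1$ norm at most $\varepsilon$. Then there is a $3T$-sparse real vector $\nu$ on the codewords such that*

$$\|z_\lambda-R_\lambda\nu\|_1\le q^{m+1}\varepsilon\quad\text{for every cell }\lambda.$$

**Proof.** *Step 1: choice of $\nu$.* Start with $\mathcal X=\emptyset$. As long as some codeword $F\notin\mathcal X$ satisfies

$$R_uF\in\operatorname{supp}z_u\cup R_u\mathcal X$$

at more than half of the points $u$, add it to $\mathcal X$. Each addition increases $\mathbb E_u\#(\operatorname{supp}z_u\cup R_u\mathcal X)$ by at most $1/2$. If $\#\mathcal X$ reached $3T$, then (11) would give $3T(1-m\eta)\le T+3T/2$, contrary to (9). So the process stops with $\#\mathcal X<3T$.

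Choose $\nu$ supported on $\mathcal X$ to minimize $\mathbb E_u\|z_u-R_u\nu\|_1$, and put $y_\lambda=z_\lambda-R_\lambda\nu$. Each $y_\lambda$ is $4T$-sparse. The family $y$ satisfies the same two $\varepsilon$-bounds as $z$, because restrictions of codewords are consistent and admissible. Moreover, every codeword $F$ satisfies

$$\Pr_u[y_u(R_uF)>0]\le\tfrac12,\qquad \Pr_u[y_u(R_uF)<0]\le\tfrac12. \tag{13}$$

For $F\notin\mathcal X$, this follows from the stopping rule. For $F\in\mathcal X$, a violation would allow us to lower the objective by changing $\nu(F)$ slightly.

*Step 2: matchings.* For $\theta>0$, define the lists $L_\lambda=\{\sigma:y_\lambda(\sigma)>\theta\}$. Take incident cells $\lambda'\subset\lambda$, and write $\pi=R_{\lambda'}$. Match $\sigma\in L_\lambda$ with $\tau\in L_{\lambda'}$ if $\sigma$ is the only member of $L_\lambda$ that restricts to $\tau$. This is a partial bijection.

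Let $\Delta(\lambda,\lambda')$ count the unmatched members of both lists. A fiber containing $c\ge2$ members of $L_\lambda$ contributes at most $c+1\le3(c-1)$. Therefore

$$\Delta(\lambda,\lambda')\le3\big(\#L_\lambda-\#(\pi L_\lambda)\big)+\#(\pi L_\lambda\,\triangle\,L_{\lambda'}).$$

The first term integrates over $\theta$ to at most $3\operatorname{loss}_\pi(y_\lambda)$. The second integrates to

$$\sum_\tau\Big|\max_{\pi\sigma=\tau}y_\lambda^+(\sigma)-y_{\lambda'}^+(\tau)\Big|,$$

where $+$ denotes the positive part.

In the fiber over $\tau$, select an entry of largest magnitude, and let $d$ be the sum of the other magnitudes. The numbers $\max_{\pi\sigma=\tau} y_\lambda^+(\sigma)$ and $(\pi y_\lambda)^+(\tau)$ differ by at most $d$. This is clear if the selected entry is nonnegative, and otherwise both numbers lie in $[0,d]$. The numbers $d$ sum to $\operatorname{loss}_\pi(y_\lambda)$. Consequently,

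$$\int_0^\infty\Delta(\lambda,\lambda')\,d\theta\le4\operatorname{loss}_\pi(y_\lambda)+\varepsilon. \tag{14}$$

*Step 3: transport on a random grid.* Independently for each $i\le m$, choose a uniformly random sequence of distinct elements $a_{i,1},\dots,a_{i,3h}$ of $E$. Also choose an independent uniform $a_{i,0}\in E$.

Let $G=\{0,\dots,3h\}^m$. Replacing each fixed coordinate $c$ in position $i$ by $a_{i,c}$ sends a cell of $G$ to a cell of $E^m$. The cells of $G$ inherit labels, lists, restrictions and matchings from their images. Each incident pair of $G$ is sent to a uniformly random incident pair with the same free coordinates.

Let $o=(1,\dots,1)$. The incidence graph of the cells of $G$ has degree at most $7h$. So at most $W$ walks of length at most $2m$ start at $o$. We transport labels along walks by following the matchings.

Call $\sigma\in L_o$ *good* if it can be transported along all of these walks, and the result is admissible whenever the walk ends at a point. Otherwise call it *bad*. Transport along a fixed walk is injective. Charging each bad label to a shortest walk on which it fails gives

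$$\#\{\text{bad labels}\}\le\sum_\omega\Delta(\text{last step of }\omega)+\sum_{\omega\text{ ending at a point }v}\iota(v). \tag{15}$$

Here $\iota(v)$ is the number of inadmissible members of $L_v$, and each sum has at most $W$ terms.

Let $\sigma$ be good and let $v\in G$. An ordering of the coordinates defines a walk of length $2m$ from $o$ to $v$: for each coordinate in turn, step to the line in that direction, and then to its point that agrees with $v$ in that coordinate. We claim that the resulting label $\sigma_v$ does not depend on the ordering.

It suffices to exchange two consecutive coordinates. The two walks agree up to a point $v'$, reached in at most $2m-4$ steps. They then take four steps inside a plane $\Pi$ and meet again. Transport the label at $v'$ through a line to $\Pi$, obtaining $\tau\in L_\Pi$. The label at $v'$ is then $R_{v'}\tau$. One further step shows that $R_\lambda\tau\in L_\lambda$ for every line $\lambda$ of $G$ in $\Pi$.

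Along either four-step walk, the label remains the restriction of $\tau$. Indeed, a downward step restricts the label. An upward step to $\lambda$ selects the unique member of $L_\lambda$ with the given restriction, which must be $R_\lambda\tau$. This proves the claim.

Now take a line $\lambda$ of $G$ in direction $i$, and use an ordering in which $i$ comes last. The walks to all points of $\lambda$ agree until they reach $\lambda$. Hence the labels $\sigma_v$, $v\in\lambda$, are restrictions of a single label of $\lambda$.

Let $C_i$ be the space of arrays $(f^{(\alpha)}(a_{i,c}))_{0\le c\le3h,\ 0\le\alpha<s}$ with $\deg f<h$. Each of the $J$ components of $(\sigma_v)_{v\in G}$ is an $m$-way tensor whose fibers in direction $i$ lie in $C_i$, for every $i$. It therefore lies in $C_1\otimes\dots\otimes C_m$. So there is $F\in\mathcal P^J$ with $R_vF=\sigma_v$ for all $v\in G$. By Lemma 7(b), $F$ is a codeword.

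Condition on all $a_{i,c}$ with $c\ge1$, which fixes $L_o$, and take $\sigma\in L_o$. The outcomes of the walks defining $\sigma_v$ for $v\in\{1,\dots,3h\}^m$ are now fixed. They allow at most one codeword $F$. For $\sigma$ to be good, this codeword must exist and satisfy $R_uF\in L_u$ at the uniformly random point $u=(a_{1,0},\dots,a_{m,0})$. By (13), this has probability at most $1/2$. Thus

$$\tfrac12\,\mathbb E\,\#L_o\le\mathbb E\,\#\{\text{bad labels}\}. \tag{16}$$

*Step 4: integration.* For $\#I\le2$, let $\mu_I$ be the average of $\|y_\lambda\|_1$ over the cells with free coordinates $I$. Put $\mu=\max_I\mu_I$. On any incident pair of $G$, the expected loss is at most $\eta\mu$. Also $\int_0^\infty\iota(v)\,d\theta\le\varepsilon$. Integrating (15) and (16), and using (14), gives

$$\tfrac12\,\mathbb E_u\|y_u^+\|_1\le W(4\eta\mu+2\varepsilon).$$

The same argument applies to $-y$, so $\mu_\emptyset\le16W\eta\mu+8W\varepsilon$. By (10), we also have $\mu_I\le\mu_{I\setminus\{i\}}+2\eta\mu+\varepsilon$ for $i\in I$. Hence

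$$\mu\le20W\eta\mu+10W\varepsilon.$$

By (9), $\mu\le20W\varepsilon\le q\varepsilon$. There are at most $q^m$ cells with given free coordinates, so $\|y_\lambda\|_1\le q^{m+1}\varepsilon$ for every cell. ∎

### 3.5. Reducing the width

**Proof of Proposition 5.** The system $\mathcal G'$ has two kinds of vertices.

- For each arc $e$ of $\mathcal G$ and each cell $\lambda$, there is a vertex $(e,\lambda)$ carrying the labels of $\lambda$.
- For each vertex $v$ of $\mathcal G$ and each $u\in E^m$, there is a vertex $(v,u)$ with label space $\mathbb F^{s^m}$, representing the derivatives of one polynomial at $u$.

It also has two kinds of arcs.

- For incident $\lambda'\subset\lambda$, there is an arc from $(e,\lambda)$ to $(e,\lambda')$, with map $R_{\lambda'}$ and all labels allowed.
- If $e$ runs from $v_1$ to $v_2$, then for $a=1,2$ there is an arc from $(e,u)$ to $(v_a,u)$. Its map extracts component $a$, and it allows exactly the admissible labels.

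The width is at most $Jh^2s^m=O(r^{0.37})$, which is at most $\sqrt r$ for large $r_0$. Each old arc produces at most $(m^2+2)q^m\le q^{121}$ new arcs. No vertex is isolated.

Given a solution $(\sigma_v)$ of $\mathcal G$, label $(v,u)$ by $R_u\hat\sigma_v$ and $(e,\lambda)$ by $R_\lambda F_{\sigma_{v_1}}$. This solves $\mathcal G'$, and interpolation recovers each $\sigma_v$. This proves (i).

For (ii), let $z$ be a family of $T$-sparse vectors on $\mathcal G'$. Put $\varepsilon=\operatorname{res}(z)$ and $\varepsilon'=q^{121}\varepsilon$. Lemma 8 gives a $3T$-sparse vector on the codewords of each arc $e$. Identify it with a vector $\nu_{e,1}$ supported on $\Sigma_e$, and put $\nu_{e,2}=\pi_e\nu_{e,1}$. We regard $\nu_{e,a}$ as attached to the endpoint $v_a$.

Let $\hat\nu_{e,a}$ be the image of $\nu_{e,a}$ under the injective map $\sigma\mapsto\hat\sigma$. For every $u$,

$$\|R_u\hat\nu_{e,a}-z_{(v_a,u)}\|_1\le\varepsilon'+\varepsilon\le2\varepsilon'.$$

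By (11), any two vectors attached to the same vertex therefore differ by at most $8\varepsilon'$ in $\ell_1$ norm.

Choose one attached vector $\tilde z_v$ at each vertex $v$. The three kinds of terms in $\operatorname{res}(\tilde z)$ are at most $16\varepsilon'$, $8\varepsilon'$ and $3\varepsilon'$, respectively. Rigidity of $\mathcal G$ gives $\|\tilde z_v\|_1\le16K\varepsilon'$, and so $\|\nu_{e,a}\|_1\le(16K+8)\varepsilon'$. Every vector of the family $z$ thus has $\ell_1$ norm at most

$$(16K+10)\varepsilon'\le q^{122}K\varepsilon.\qquad∎$$

### 3.6. The measurement matrix

Rigidity gives a lower bound in $\ell_1$. To obtain (3) we must also bound the operator norm. We do this by breaking long rows into partial sums.

**Lemma 9** *Let $Q$ be a sufficiently large integer and put $S=Q^{1100}$. Consider a system of width $r\le Q$, with at most $Q^{121}$ arcs, over a field of order at most $2Q$. In time polynomial in $Q$ and $(\#\mathbb F)^r$, one can construct a rational matrix $\mathbf A$ of full row rank with $\|\mathbf A\|_{2\to2}\le1$, and a rational vector $\mathbf b$, such that:*

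*(i) Every solution gives an $S$-sparse $\mathbf x\in\{0,\pm1\}^N$ with $\mathbf A\mathbf x=\mathbf b$, from which the solution can be read off.*

*(ii) If the system is $(t,3Q^{122})$-rigid, then $1-\delta_t\ge1/(St)$.*

**Proof.** Let $\mathbf B$ have a column for each pair $(v,\sigma)$. Its rows are the linear forms occurring in $\operatorname{res}$:

$$(\pi_ez_v-z_{v'})(\tau),\qquad z_v(\sigma)\ \ (\sigma\notin\Sigma_e),\qquad \sum_\sigma z_v(\sigma).$$

Its entries are $0$ or $\pm1$, and each column has at most $w=4Q^{121}$ nonzeros. Let $\mathbf c$ equal one on rows of the third kind and zero elsewhere. The indicator vector $\mathbf x_0$ of a solution satisfies $\mathbf B\mathbf x_0=\mathbf c$.

There are at most $2Q^{121}$ vertices. So, under the hypothesis of (ii), every $t$-sparse $\mathbf z$ satisfies

$$\|\mathbf z\|_1\le K'\|\mathbf B\mathbf z\|_1,\qquad K'=6Q^{243}.$$

Let $D$ be the base-two logarithm of the number of columns, rounded up. Then $D\le Q^2$. For each row $i$, form a complete binary tree of depth $D$ whose leaves carry the terms $B_{ij}z_j$, padded with zeros. Introduce a new unknown at each internal node.

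Define $\tilde{\mathbf B}$ to have one row for each internal node, computing that node minus its two children. It has one more row for each tree, reading off the root. Let $\tilde{\mathbf c}$ be zero on the former rows and $\mathbf c$ on the latter. Each row of $\tilde{\mathbf B}$ has at most three nonzeros and each column has at most $w$, all equal to $\pm1$. Hence $\|\tilde{\mathbf B}\|_{2\to2}\le\sqrt{3w}\le2w$.

Extend $\mathbf x_0$ by its partial sums to a vector $\mathbf x$, so that $\tilde{\mathbf B}\mathbf x=\tilde{\mathbf c}$. The nonzero leaves of any one tree consist of at most one $+1$ and at most one $-1$. Thus $\mathbf x$ has entries $0$ or $\pm1$, and $\|\mathbf x\|_0\le2Q^{121}(1+wD)\le S$.

Now assume the hypothesis of (ii). Let $\boldsymbol\zeta$ be $t$-sparse, let $\mathbf z$ be its part on the original columns, and put $\boldsymbol\rho=\tilde{\mathbf B}\boldsymbol\zeta$. Each internal node equals the sum of the leaves below it plus the entries of $\boldsymbol\rho$ at the internal nodes of its subtree.

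At the roots, this gives $\|\mathbf B\mathbf z\|_1\le\|\boldsymbol\rho\|_1$. It also shows that the nodes at any one level, over all trees, have total magnitude at most $w\|\mathbf z\|_1+\|\boldsymbol\rho\|_1$. Since $\|\boldsymbol\rho\|_0\le wt$,

$$\|\boldsymbol\zeta\|_2\le\|\boldsymbol\zeta\|_1\le3DwK'\|\boldsymbol\rho\|_1\le3DwK'\sqrt{wt}\,\|\boldsymbol\rho\|_2.$$

Finally, let the rows of $\mathbf U$ be an orthogonal rational basis of the range of $\tilde{\mathbf B}$, with lengths in $[1/2,1]$. Such a basis is found by Gram–Schmidt orthogonalization and scaling by powers of two. Put

$$\mathbf A=\frac{\mathbf U\tilde{\mathbf B}}{2w},\qquad \mathbf b=\frac{\mathbf U\tilde{\mathbf c}}{2w}.$$

Then $\mathbf A$ has full row rank and norm at most one, and $\mathbf A\mathbf x=\mathbf b$. Also $\|\mathbf A\boldsymbol\zeta\|_2\ge\|\boldsymbol\rho\|_2/(4w)$. Part (ii) follows because $144D^2w^5K'^2\le Q^{1100}$. ∎

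### 3.7. The main theorems

We use the theorem of Valiant and Vazirani [21] in the following form. There is a randomized polynomial-time map on 3-CNF formulas that preserves unsatisfiability and, with inverse-polynomial probability, turns a satisfiable formula into one with exactly one satisfying assignment. It therefore suffices to find the satisfying assignment when it is unique. On other formulas we enforce the time bound and check any assignment produced.

**Proof of Theorem 4.** Take a formula with exactly one satisfying assignment. Let $n$ be its total number of variables and clauses, which we may assume is large.

Over any prime field, impose $y_i^2=y_i$ on the variables. For each clause, let $l_1,l_2,l_3$ be the affine forms indicating that its literals are false. Add an unknown $y'$ with equations $y'=l_1l_2$ and $y'l_3=0$. The resulting solution set $\Sigma\subseteq\mathbb F^n$ is a single point.

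Let $\mathcal G_0$ have one vertex and one loop, carrying the identity map and the set $\Sigma$. For any $z$, the entries outside $\Sigma$ have $\ell_1$ norm at most $\operatorname{res}(z)$. The remaining entry has magnitude at most $2\operatorname{res}(z)$. So $\mathcal G_0$ is $(T,3)$-rigid for every $T$.

Put $r_i=n^{2^{-i}}$. We will choose integers $j\ge1$, $t$ and $s_0,\dots,s_{j-1}$ with

$$r_{j-1}\ge r_0,\qquad 2\le s_i\le r_i^{1/1000},\qquad t\ge2\cdot3^j.$$

Given these, take integers $q_i$ with $r_i^{32}t^{4/s_i}\le q_i\le r_i^{33}t^{4/s_i}$, and put $Q=\prod_{i<j}q_i$. Since $\prod_i r_i\le n^2$,

$$n\le Q\le n^{66}\,t^{4\sum_{i<j}1/s_i}. \tag{17}$$

Let $\mathbb F$ have prime order between $Q$ and $2Q$.

For $i=0,\dots,j-1$, apply Proposition 5 with parameters $r_i,s_i,q_i$ and $T_i=3^{j-1-i}t$. Condition (8) holds because $6T_i\le t^2$ and $s_i\le r_i$. The final system has width $r_j$, has at most $Q^{121}$ arcs, and is $(t,3Q^{122})$-rigid. All intermediate systems have description length polynomial in $Q$.

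Apply Lemma 9, with $S=Q^{1100}$, and put $k=\lfloor t/S\rfloor$. In both cases below, $k\to\infty$ with $n$. Thus $kS\le t\le2kS$, and

$$1-\delta_{kS}\ge1-\delta_t\ge\frac1{2S^2k}. \tag{18}$$

Rounding the output of a decoder gives $\mathbf x$. Lemma 9(i) and Proposition 5(i) then give the satisfying assignment. If $\mathbf A$ happens to be square, we find $\mathbf x$ by Gaussian elimination instead. It remains to choose the parameters.

*(a)* Take large integer constants $a$ and $r_*$. Let $j$ be the first index with $r_j\le r_*$, and put

$$t=n^a,\qquad s_i=\lceil\log_2r_i\rceil.$$

The requirements above hold for large $r_*$ and $n$, since $3^j$ is polylogarithmic in $n$. The numbers $\log_2r_i$ halve at each step, so $\sum_{i<j}1/s_i\le2/\log_2r_*$. By (17),

$$Q\le t^{\,66/a+8/\log_2r_*}.$$

The exponent can be made arbitrarily small. For suitable $a$ and $r_*$, depending only on $\gamma$, we obtain $k\to\infty$ and

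$$2S^2\le k^\gamma. \tag{19}$$

Together with (18), this gives (6). The final width is at most the constant $r_*$, and $Q$ is polynomial in $n$. So the construction takes polynomial time, and a polynomial-time decoder would imply NP = RP.

*(b)* Take $j$ constant, and put

$$s_i=s=\lfloor r_{j-1}^{1/1000}\rfloor,\qquad t=2^s.$$

By (17), $Q\le16^jn^{66}$, so $S$ is polynomial in $n$. For large $n$ we have $\log_2k\ge s/2=n^{\Omega(1)}$. Hence $2S^2\le(\log_2k)^C$ for a constant $C=C(j)$, and (18) gives (7).

The construction, followed by a polynomial-time decoder, takes time $\exp(O(n^{2^{-j}}\log n))$. The Valiant–Vazirani map increases the input length by only a fixed polynomial. For a large enough constant $j$, this contradicts the assumption on 3SAT. ∎

**Proof of Theorem 3.** Given $\theta$, with $\theta=0$ for part (a), choose $\gamma>0$ so that

$$\theta+\gamma\Big(\frac12+\frac1p\Big)<\frac1p-1.$$

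In particular, $1+\gamma<2/p-1$. Use the instances constructed for Theorem 4(a). Since $\|\mathbf A\|_{2\to2}\le1$, all their isometry constants are at most one. For large $k$,

$$1-\delta_{kS}\ge k^{-1-\gamma}>2(k-1)^{1-2/p}.$$

Thus (5), and therefore (4), holds with $k-1$ in place of $k$. This proves (a).

For (b), suppose that $\mathbf A\mathbf z=\mathbf b$ and $\|\mathbf z\|_p\le k^\theta\|\mathbf x\|_p$. Put $\mathbf d=\mathbf z-\mathbf x$. By (19),

$$\|\mathbf d\|_p\le(2S)^{1/p}k^\theta\le k^{\theta+\gamma/p}.$$

Write $\mathbf d=\mathbf d_0+\mathbf d_1$, where $\mathbf d_0$ keeps the $kS$ entries of largest magnitude. Every entry of $\mathbf d_1$ has magnitude at most $k^{-1/p}\|\mathbf d\|_p$, so $\|\mathbf d_1\|_2\le k^{1/2-1/p}\|\mathbf d\|_p$. Since $\mathbf A\mathbf d_0=-\mathbf A\mathbf d_1$, condition (6) gives $\|\mathbf d_0\|_2\le k^{(1+\gamma)/2}\|\mathbf d_1\|_2$. Therefore

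$$\|\mathbf d\|_2\le2k^{\,1-1/p+\theta+\gamma(1/2+1/p)},$$

which tends to zero. For large $n$, rounding $\mathbf z$ recovers $\mathbf x$, and hence the satisfying assignment. ∎

## 4. REFERENCES

[1] R. Saab, R. Chartrand, and Ö. Yılmaz, "Stable sparse approximations via nonconvex optimization," in *Proc. IEEE ICASSP*, 2008.

[2] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, 2006.

[3] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[4] R. Chartrand, "Exact reconstruction of sparse signals via nonconvex minimization," *IEEE Signal Process. Lett.*, vol. 14, 2007.

[5] S. Foucart and M.-J. Lai, "Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.

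[6] C.-B. Song and S.-T. Xia, "Sparse signal recovery by $\ell_q$ minimization under restricted isometry property," arXiv:1310.2410, 2013.

[7] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[8] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[9] D. Ge, X. Jiang, and Y. Ye, "A note on the complexity of $L_p$ minimization," *Math. Program.*, vol. 129, 2011.

[10] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," in *Proc. COLT*, 2015.

[11] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *Proc. COLT*, 2014.

[12] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," in *Proc. COLT*, 2024.

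[13] S. Kudria and J. Luo, "Hardness of unique shortest vectors and bounded distance decoding," arXiv:2611.09497, 2026.

[14] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[15] I. Dinur, G. Kindler, R. Raz, and S. Safra, "Approximating CVP to within almost-polynomial factors is NP-hard," *Combinatorica*, vol. 23, 2003.

[16] L. Babai, L. Fortnow, L. A. Levin, and M. Szegedy, "Checking computations in polylogarithmic time," in *Proc. STOC*, 1991.

[17] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, vol. 38, 2008.

[18] I. Kalev and A. Ta-Shma, "Unbalanced expanders from multiplicity codes," in *Proc. APPROX/RANDOM*, 2022.

[19] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conference*, 2008.

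[20] I. Dinur and R. Meshulam, "Near coverings and cosystolic expansion," *Arch. Math.*, vol. 118, 2022.

[21] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, 1986.
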